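# What FedAgg's Drift Penalty Buys: From a Cubic to an Exponential Number of Safe Local Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated algorithm FedAgg, all clients follow one aggregated gradient, each with its own learning rate at each local epoch. The rates come from a mean-field game that penalizes client drift. We ask what this penalty accomplishes. It cannot drive training, because its equilibrium rates average to zero. We show that it can instead lengthen, exponentially, the interval between two model aggregations. Let the losses be smooth and convex, and let the rates deviate arbitrarily from a fixed nominal value by a relative amount at most $\epsilon$. Without the penalty, the largest number of local epochs that guarantees convergence is $\Theta(\epsilon^{-3})$. Convergence below this order holds in every dimension and for any number of clients, while three strongly convex clients in the plane can fail above it. The penalty yields a scalar learning-rate correction. With this correction at full strength, the method converges linearly for up to $\exp(\Omega(\epsilon^{-2}))$ local epochs. Neither guarantee needs bounded gradients or similar data.

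## I. Introduction

Federated learning trains a shared model by alternating local epochs with model aggregation [2]. The local models drift apart between aggregations, so a central design question is how long they may run on their own.

Yuan and Wang [1] approach drift through the learning rate. Their algorithm FedAgg has two ingredients. First, every client moves along the average of all clients' gradients, each evaluated at its owner's local model. Second, every client chooses its rate at each epoch by minimizing a cost that penalizes distance from the mean model.

If the rates agree, the first ingredient is simply gradient descent. All drift therefore comes from disagreement between the rates. Moreover, a learning rate can correct drift only along the current gradient, while drift accumulates along all past gradients. This raises our question: **how much disagreement can the aggregated-gradient update absorb by itself, and how much more does the drift penalty buy?**

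Let $\beta$ be the smoothness constant, $\eta$ the nominal rate, $\epsilon$ the relative mismatch, and $L$ the number of local epochs. Our contributions are the following.

- *The role of the equilibrium rates:* They average to zero at every epoch, and they all vanish when the clients start from one model. We therefore use the one-epoch equilibrium rule as a correction to rates proposed by the clients.
- *A sharp cubic law without the correction:* Convergence is guaranteed when $\eta\beta L$ is at most a small multiple of $\epsilon^{-3}$. It can fail for every $L$ with $\eta\beta L\ge(250/\epsilon)^3$. In particular, no fixed ratio between epoch-dependent rates, however close to one, is safe for all $L$.
- *An exponential gain with the correction:* Convergence is guaranteed whenever $64\epsilon^2\eta\beta(1+\ln L)\le1$.

Section II discusses earlier work, and Section III fixes the model. Section IV derives the correction, Section V states the convergence results, and Section VI concludes. The appendices contain the longer proofs.

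## II. Related Work

### A. Client Drift in Federated Learning

Karimireddy *et al.* [3] correct drift with control variates. Wang *et al.* [4] normalize unequal amounts of local work. Mitra *et al.* [5] combine gradient correction with client-specific rates. These analyses keep $\eta\beta L$ bounded by a constant. Nadiradze *et al.* [6] analyze inconsistent model copies under an assumed uniform drift bound.

The closest work is [1]. Its descent bounds (Theorems 4 and 5 there) require $\eta\beta L<1$, and its guarantees retain an additive error involving a gradient bound.

### B. Uncoordinated Step Sizes

Nedić *et al.* [7] prove linear convergence of gradient tracking with constant step sizes whose ratio is $1+O(1/\kappa)$, where $\kappa$ is the condition number. Xin *et al.* [8] remove the ratio condition for sufficiently small constant step sizes. Malaspina *et al.* [9] allow step sizes that vary over both nodes and time, and their proof takes the ratio below $1+1/\kappa$. These methods mix models and gradient information over the same network, so they differ from the update studied here.

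### C. Analytical Tools

Gupta *et al.* [10] bound the length of gradient-descent paths. We need the related but finer quantity of how often a path can oscillate. Our correction has the form of the normalized least-mean-squares update [11], and Proposition 2 adapts its classical energy estimate [12]. Moreau envelopes serve as Lyapunov functions in [13]. We combine envelopes over many scales, in the manner of real interpolation [14]. Persistent oscillation is a familiar way to disprove convergence [15].

To our knowledge, earlier work neither determines the safe aggregation interval of FedAgg's update nor proves a benefit of its drift penalty.

## III. System Model and Problem Formulation

### A. Federated Learning with Aggregated Gradients

There are $N$ clients with equal datasizes and losses $F_i$ on a Euclidean space. The symbol $\mathbb E$ denotes the average over clients, and nothing is random. Put $F=\mathbb EF_i$. Round $t$ starts from $w_{i,0}=\bar w^t$ and runs

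$$
w_{i,l+1}=w_{i,l}-\eta_{i,l}\phi_l,\qquad \phi_l=\mathbb E\nabla F_i(w_{i,l}),\qquad \bar w^{t+1}=\mathbb Ew_{i,L}. \tag{1}
$$

This is Eq. (9) of [1], the rule treated in its convergence analysis. As there, the mean-field terms are exact. We suppress $t$ inside a round.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $x_l=\mathbb Ew_{i,l}$ | mean model |
| $d_{i,l}=w_{i,l}-x_l$ | drift of client $i$ |
| $D_l=\mathbb E\lVert d_{i,l}\rVert^2$ | mean squared drift |
| $\Lambda=\eta\beta L$ | normalized length of a round |
| $\nu=\min\{1,\eta\psi L\}$ | order of the relative progress of $L$ gradient steps |

**Assumption 1** (Smooth Convex Clients). Each $F_i$ is convex with $\beta$-Lipschitz gradient, and $F$ attains its minimum $F^*$ at a point $w^*$.

**Assumption 2** (Quadratic Growth). For some $\psi>0$ and all $w$, we have $F(w)-F^*\ge\frac\psi2\|w-w^*\|^2$.

### B. Problem Formulation

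In each round of the game in [1], client $i$ treats $(\phi_l)$ and $(x_l)$ as given. For a weight $\alpha\in(0,1)$, it minimizes

$$
\alpha\sum_{l<L}\eta_{i,l}^2+(1-\alpha)\sum_{l\le L}\|w_{i,l}-x_l\|^2 \tag{2}
$$

subject to $w_{i,l+1}=w_{i,l}-\eta_{i,l}\phi_l$. At an *equilibrium*, the resulting models reproduce $(\phi_l)$ and $(x_l)$. Write $\rho=\alpha/(1-\alpha)$.

To measure robustness, we let the clients propose arbitrary rates

$$
r_{i,l}^t\in[(1-\epsilon)\eta,(1+\epsilon)\eta],\qquad 0<\epsilon\le\tfrac14,\quad 0<\eta\beta\le\tfrac12. \tag{3}
$$

The proposals may depend on the whole history. The *uncorrected* method uses $\eta_{i,l}=r_{i,l}$.

**Definition 1** (Safe Interval). Given $\eta,\beta,\epsilon$, the number $L$ is *safe* for a method if $\bar w^t\to w^*$ for every instance satisfying Assumptions 1 and 2, every initial model, and all proposals satisfying (3).

## IV. Analysis of the Adaptive Learning Rate

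### A. Equilibrium of the Game

**Proposition 1** (Zero Mean Rate). For any starting models $w_{i,0}$, every equilibrium satisfies $\mathbb E\eta_{i,l}=0$ for all $l$. In the last epoch, $l=L-1$,

$$
\eta_{i,l}=\frac{\langle\phi_l,d_{i,l}\rangle}{\rho+\|\phi_l\|^2}. \tag{4}
$$

If the starting models coincide, all equilibrium rates are zero.

*Proof.* The first-order condition for (2), which is Theorem 1 of [1] rearranged, is

$$
\rho\,\eta_{i,l}=\Big\langle\phi_l,\sum_{k=l+1}^Ld_{i,k}\Big\rangle .
$$

Averaging gives $\mathbb E\eta_{i,l}=0$. Hence $x_l$ is constant and $d_{i,L}=d_{i,L-1}-\eta_{i,L-1}\phi_{L-1}$, which gives (4). Clients with a common start solve the same strictly convex problem. Their rates are then equal, and therefore zero. ∎

The positivity asserted in Proposition 3 of [1] thus cannot hold at an exact equilibrium. The game can only redistribute progress among clients, so we use it for that purpose.

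### B. The Equilibrium Rule as a Correction

**Definition 2** (Corrected Rate). For $\rho\ge0$, the *corrected* method uses

$$
\eta_{i,l}=r_{i,l}+\operatorname{clip}_{\epsilon\eta}\!\left(\frac{\langle\phi_l,d_{i,l}\rangle}{\rho+\|\phi_l\|^2}\right), \tag{5}
$$

where $\operatorname{clip}_u$ is projection onto $[-u,u]$ and $0/0=0$.

The case $\rho=0$ is the limit in which (2) puts all weight on drift. Besides $\phi_l$, a client needs only the scalar $\mathbb E\langle\phi_l,w_{i,l}\rangle$ from the others.

**Proposition 2** (Drift Adds in Squares). Under (5),

$$
D_{l+1}\le D_l+\epsilon^2\eta^2(\rho+\|\phi_l\|^2). \tag{6}
$$

*Proof.* Put $P=\rho+\|\phi_l\|^2$, which we may assume positive. Let $\lambda_i=\langle\phi_l,d_{i,l}\rangle/P$ and $\xi_i=\eta_{i,l}-\eta$. A variance is at most a second moment, so

$$
D_{l+1}\le\mathbb E\|d_{i,l}-\xi_i\phi_l\|^2\le D_l+P\,\mathbb E[\xi_i(\xi_i-2\lambda_i)].
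$$

If $|\lambda_i|\le\epsilon\eta$, then $\xi_i(\xi_i-2\lambda_i)=(r_{i,l}-\eta)^2-\lambda_i^2\le\epsilon^2\eta^2$. Otherwise $\xi_i$ lies between $0$ and $2\lambda_i$, and the product is nonpositive. ∎

For a constant gradient and $\rho=0$, corrected drift grows at most like $\sqrt l$, whereas uncorrected drift can grow like $l$. We next show that convexity turns this quadratic saving into an exponential one.

## V. Convergence Analysis

We begin with the uncorrected method.

**Theorem 1** (Convergence up to the Cubic Scale). There are absolute constants $c_0,c,C>0$ with the following property. If Assumption 1 holds and $1\le\Lambda\le(c_0/\epsilon)^3$, the uncorrected method satisfies

$$
\sum_{t\ge0}\big(F(\bar w^t)-F^*\big)\le C\beta\|\bar w^0-w^*\|^2 .
$$

If Assumption 2 also holds, then

$$
\|\bar w^T-w^*\|^2\le C\Lambda^{2/3}(1-c\nu)^T\|\bar w^0-w^*\|^2 .
$$

The proof is in Appendix B. For $\epsilon\le c_0$, rounds with $\Lambda<1$ are also safe. Indeed, $L=1$ is gradient descent, and for $L\ge2$ we may enlarge $\beta$ to $1/(\eta L)$.

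**Theorem 2** (Failure beyond the Cubic Scale). Let $\Lambda\ge(250/\epsilon)^3$. There are three $\beta$-smooth, $\frac{\beta}{2\Lambda}$-strongly convex losses on $\mathbb R^2$, an initial model $\bar w^0\ne w^*$, and proposals satisfying (3), for which the uncorrected method obeys

$$
\|\bar w^t-w^*\|\ge\tfrac14\|\bar w^0-w^*\|\qquad\text{for all }t.
$$

The three losses have the same minimizer, and the mean rate equals $\eta$ at every epoch.

The proof is in Appendix C. Informally, the exponent arises as follows. Along a path of length $\Lambda$, a convex loss needs curvature of order $n^3/\Lambda^2$ to produce $n$ sideways oscillations of amplitude $\sqrt\Lambda$. Curvature much above $1/\Lambda$ would stop the motion, so about $\Lambda^{1/3}$ oscillations fit in a round. Each can separate two clients by an $\epsilon$ fraction of its amplitude.

**Theorem 3** (Convergence up to an Exponential Scale). Let Assumptions 1 and 2 hold, and suppose that

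$$
64\,\epsilon^2\eta\beta\,(1+\ln L)\le1. \tag{7}
$$

Then the corrected method satisfies

$$
F(\bar w^T)-F^*\le\Big(1+\frac\nu{48}\Big)^{-T}\big(F(\bar w^0)-F^*\big)+\frac{4\eta L\rho}{\nu}.
$$

The proof is in Appendix D. Together, the theorems answer our question. As $\epsilon\to0$, the largest safe $L$ for the uncorrected method is $\Theta\big(1/(\eta\beta\epsilon^3)\big)$. For the corrected method with $\rho=0$, every $L\le\exp\big(1/(64\eta\beta\epsilon^2)-1\big)$ is safe.

**Remark 1** (Condition Number). Let $\kappa=\beta/\psi$, $\eta\beta=\frac12$ and $L=\lceil2\kappa\rceil$, so that $\nu=1$. Theorem 1 tolerates a mismatch of order $\kappa^{-1/3}$. Theorem 3 tolerates one of order $(1+\ln\kappa)^{-1/2}$.

**Remark 2** (Positive $\rho$). For fixed $\rho>0$ and $\Lambda\ge(500/\epsilon)^3$, some residual error is unavoidable. Take the example of Theorem 2 with mismatch $\epsilon/2$, whose trajectory is bounded. Replace $F_i(w)$ by $s^2F_i(w/s)$ and scale the trajectory by $s$. The correction along it is uniformly $O(s^2/\rho)$, so for small $s$ admissible proposals cancel it exactly.

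## VI. Conclusion

FedAgg's drift penalty supplies no net progress, but the correction it generates protects the method against disagreeing learning rates. Without it, the safe aggregation interval is cubic in $1/\epsilon$, and this order is exact. With it, the interval is at least exponential in $1/\epsilon^2$.

The results concern robustness and the frequency of model aggregation. They assume exact aggregated gradients and do not account for the cost of obtaining them. We have not optimized the constants, and we do not know whether the logarithm in (7) is necessary.

## Appendix A. Normalization and a Common Lemma

Translate $w^*$ to $0$ and set

$$
f_i(w)=\beta^{-1}\big(F_i(w)-F_i(0)-\langle\nabla F_i(0),w\rangle\big).
$$

Each $f_i$ is convex, $1$-smooth and nonnegative, with $f_i(0)=0$. Since $\mathbb E\nabla F_i(0)=0$, we have $f:=\mathbb Ef_i=(F-F^*)/\beta$. Iteration (1) is unchanged if we use the losses $f_i$ and the rates $a_{i,l}=\beta\eta_{i,l}$. From now on,

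$$
g_{i,l}=\nabla f_i(w_{i,l}),\qquad \phi_l=\mathbb Eg_{i,l},\qquad e_l=\mathbb Ef_i(w_{i,l})\qquad(0\le l\le L).
$$

Put $b=\eta\beta\le\frac12$, $\bar a_l=\mathbb Ea_{i,l}$ and $\mu=\psi/\beta$. For both methods, $b/2\le a_{i,l}\le3b/2\le\frac34$.

Every convex $1$-smooth function $h$ satisfies [16, Theorem 2.1.5]

$$
\tfrac12\|\nabla h(u)-\nabla h(v)\|^2\le h(u)-h(v)-\langle\nabla h(v),u-v\rangle\le\tfrac12\|u-v\|^2. \tag{8}
$$

In particular, $\|\nabla f_i\|^2\le2f_i$, $\|\nabla f\|^2\le2f$ and $\|\phi_l\|^2\le2e_l$.

**Lemma 1.** Let $\Delta_l=\|\phi_l\|^2-\|\phi_{l+1}\|^2$ and $\pi_{i,l}=\langle g_{i,l}-g_{i,l+1},\phi_l\rangle$. Then

$$
\pi_{i,l}\ge0,\qquad \mathbb E\pi_{i,l}\le\Delta_l,\qquad \mathbb E\|g_{i,l+1}-g_{i,l}\|^2\le2b\Delta_l .
$$

In particular, $\|\phi_l\|$ is nonincreasing within a round.

*Proof.* Adding the left inequality of (8) in both orders gives $\|g_{i,l+1}-g_{i,l}\|^2\le a_{i,l}\pi_{i,l}$. Hence $\pi_{i,l}\ge0$ and $\|\phi_{l+1}-\phi_l\|^2\le\mathbb E\pi_{i,l}$. Now use $\Delta_l=2\mathbb E\pi_{i,l}-\|\phi_{l+1}-\phi_l\|^2$. ∎

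## Appendix B. Proof of Theorem 1

Here $|a_{i,l}-b|\le\epsilon b$ and $\delta:=\epsilon\Lambda^{1/3}\le c_0$. The symbols $\lesssim$ and $C$ involve absolute constants independent of $c_0$. We decrease $c_0$ finitely many times in order to absorb terms with a factor $C\delta$.

### 1) Oscillation on a block of epochs

For a block $I=\{s,\dots,s'-1\}$ with $0\le s<s'\le L$, define

$$
h_I=b|I|,\qquad \Delta_I=\sum_{l\in I}\Delta_l,\qquad Z_I=b\sum_{l\in I}\|\phi_l-\phi_s\|^2 .
$$

Given *reference points* $y_i$, let $v_i=\nabla f_i(y_i)$, $\bar v=\mathbb Ev_i$, and

$$
B_{i,l}=f_i(w_{i,l})-f_i(y_i)-\langle v_i,w_{i,l}-y_i\rangle\ge0,\qquad B_l=\mathbb EB_{i,l},
$$

$$
p_{i,l}=\langle g_{i,l}-v_i,\phi_l\rangle,\qquad W_I=b\,\mathbb E\sum_{l\in I}|p_{i,l}|.
$$

Convexity gives

$$
0\le B_{i,l+1}-B_{i,l}+a_{i,l}p_{i,l}\le a_{i,l}\pi_{i,l}. \tag{9}
$$

Sum, average, and replace $a_{i,l}p_{i,l}$ by $bp_{i,l}$. For $s\le m\le s'$ this yields

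$$
B_m+b\sum_{l=s}^{m-1}\langle\phi_l-\bar v,\phi_l\rangle\le B_s+\epsilon W_I+2b\Delta_I. \tag{10}
$$

For any reals $q_l$, comparing each $q_l$ with $q_s$ gives

$$
\sum_{l\in I}a_{i,l}|q_l|\le\Big|\sum_{l\in I}a_{i,l}q_l\Big|+2\sum_{l\in I}a_{i,l}|q_l-q_s|. \tag{11}
$$

**Lemma 2.** For every block and all reference points,

$$
Z_I\le6h_I\Delta_I,\qquad \epsilon W_I\lesssim\delta\Big(\max_{s\le l\le s'}B_l+h_I\Delta_I\Big). \tag{12}
$$

*Proof.* We first show that

$$
W_I\lesssim B_s+B_{s'}+h_IZ_I+(h_I+h_I^2)\Delta_I. \tag{13}
$$

Apply (11) to $q_l=p_{i,l}$. By (9), $\mathbb E|\sum_Ia_{i,l}p_{i,l}|\le B_s+B_{s'}+2b\Delta_I$. Next,

$$
p_{i,l}-p_{i,s}=\langle g_{i,s}-v_i,\phi_l-\phi_s\rangle+\sum_{u=s}^{l-1}\big(\langle g_{i,u+1}-g_{i,u},\phi_l-\phi_u\rangle-\pi_{i,u}\big).
$$

By (8) and Cauchy–Schwarz, the first term contributes at most $\sqrt{2B_sh_IZ_I}\le B_s+h_IZ_I$ to $b\,\mathbb E\sum_I|p_{i,l}-p_{i,s}|$. Lemma 1 gives

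$$
\sum_{u\in I}\mathbb E\|g_{i,u+1}-g_{i,u}\|\le\sqrt{2h_I\Delta_I},
$$

and this also bounds every $\|\phi_l-\phi_u\|$. The remaining terms therefore contribute at most $h_I(2h_I+1)\Delta_I$. This proves (13).

We prove (12) by induction on $|I|$. If $|I|=1$, then $Z_I=0$ and (13) suffices. Otherwise let $n=\lceil\Lambda^{1/3}\rceil+1$. Split $I$ into at most $n$ blocks $J$, each with at most $\lceil|I|/n\rceil<|I|$ epochs. Then $h_J\le\min\{h_I,h_I/n+1\}$. Since $h_I\le\Lambda$,

$$
h_J+h_J^2\lesssim h_I+h_I^2/n^2\lesssim\Lambda^{1/3}h_I .
$$

Sum (13) over the blocks $J$, using $Z_J\le6h_J\Delta_J$. This gives the second bound in (12), with a constant that does not depend on the induction step. For small $c_0$, it implies $\epsilon W_I\le\frac18(\max B_l+h_I\Delta_I)$.

Now choose $y_i=w_{i,s}$, so that $B_s=0$ and $\bar v=\phi_s$. We have

$$
2\langle\phi_l-\phi_s,\phi_l\rangle=\|\phi_l-\phi_s\|^2-\big(\|\phi_s\|^2-\|\phi_l\|^2\big).
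$$

Thus (10) gives

$$
B_m+\frac b2\sum_{l=s}^{m-1}\|\phi_l-\phi_s\|^2\le\frac52h_I\Delta_I+\frac18\big(\max B_l+h_I\Delta_I\big).
$$

Maximizing over $m$ shows $\max B_l\le3h_I\Delta_I$. Taking $m=s'$ then shows $Z_I\le6h_I\Delta_I$. ∎

### 2) Decay within a round

Define

$$
\tau_l=1+bl,\qquad S_m=b\sum_{l<m}e_l,\qquad A=\max_{0\le l\le L}\tau_l^{1/3}\big(e_l+\tau_l\|\phi_l\|^2\big).
$$

Since $\|\phi_l\|\le\sqrt A\,\tau_l^{-2/3}$, comparison with an integral gives

$$
b\sum_{l<m}\|\phi_l\|\lesssim\sqrt A\,\tau_m^{1/3}. \tag{14}
$$

**Lemma 3.** For $0\le m\le L$,

$$
\tau_m^{1/3}\big(e_m+\tau_m\|\phi_m\|^2\big)\lesssim\delta A+\begin{cases}(bm)^{-2/3}S_m,&bm\ge1,\\ f(x_0),&bm<1.\end{cases}
$$

*Proof.* Take $y_i=0$ in (10) and (12), so that $B_l=e_l$ and $\bar v=0$. Since $2b\Delta_I\le\|\phi_s\|^2\le2e_s$, for $s<m$ we get

$$
e_m+b(m-s)\|\phi_m\|^2\le3e_s+C\delta\Big(\max_{s\le l\le m}e_l+b(m-s)\|\phi_s\|^2\Big).
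$$

If $bm<1$, take $s=0$ and use $\|\phi_m\|^2\le2e_0$. The case $m=0$ is immediate.

If $bm\ge1$, then $m\ge2$ and $[m/4,m/2]$ contains at least $m/8$ integers. One of them satisfies $e_s\le8S_m/(bm)$. For this $s$, both $\tau_s$ and $b(m-s)$ are at least $\tau_m/4$, and the definition of $A$ finishes the proof. ∎

### 3) Pairing the drift with gradients

**Lemma 4.** Let $0\le m\le L$, let $j\in\{0,m\}$, and let $n$ be an integer with $1\le n\le2\tau_m^{1/3}$. For any point $y$, take reference points $y_i=y+d_{i,j}$. Put $\sigma^2=\mathbb E\|v_i\|^2$ and $R=\sqrt A\,\tau_m^{1/3}$. Then $X:=\max_{l\le m}|\mathbb E\langle v_i,d_{i,l}\rangle|$ satisfies

$$
X\lesssim\epsilon n\Big(A\tau_m^{-1/3}+\|\bar v\|\big(\|x_m-y\|+R\big)\Big)+\frac{\epsilon\sigma R}{\sqrt n}.
$$

*Proof.* Since $d_{i,0}=0$ and $d_{i,l+1}-d_{i,l}=-(a_{i,l}-\bar a_l)\phi_l$,

$$
X\le2\epsilon\cdot b\,\mathbb E\sum_{l<m}|\langle v_i,\phi_l\rangle|. \tag{15}
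$$

Set $t_k=\lceil mk^2/n^2\rceil$ and $I_k=\{t_k,\dots,t_{k+1}-1\}$, ignoring empty blocks. Note that $\tau_{t_k}\ge\tau_mk^2/n^2$.

Since $\tau_m/n^2\ge\frac14$, we have $\tau_{t_1}\le7\tau_m/n^2$. By (14), the block $I_0$ contributes $\lesssim\sigma Rn^{-2/3}$ to $b\,\mathbb E\sum|\langle v_i,\phi_l\rangle|$.

For $k\ge1$, apply (11) to $q_l=\langle v_i,\phi_l\rangle$. The weighted sum is $\langle v_i,w_{i,t_k}-w_{i,t_{k+1}}\rangle$, which is the difference of $f_i(w_{i,l})-B_{i,l}$ between the two endpoints. So $I_k$ contributes at most a constant times

$$
e_{t_k}+B_{t_k}+e_{t_{k+1}}+B_{t_{k+1}}+\sigma\sqrt{h_{I_k}Z_{I_k}} .
$$

For the endpoint terms,

$$
\sum_{k=1}^ne_{t_k}\le A\tau_m^{-1/3}\sum_{k=1}^n(n/k)^{2/3}\le3nA\tau_m^{-1/3}.
$$

Also $w_{i,l}-y_i=x_l-y+d_{i,l}-d_{i,j}$ and $f_i(y_i)\ge0$. By (14), for $l\le m$,

$$
B_l\le e_l+\|\bar v\|\big(\|x_m-y\|+CR\big)+2X .
$$

The square-root term vanishes when $|I_k|=1$. Otherwise $|I_k|\le2m(2k+1)/n^2$, so Lemma 2 gives $\sqrt{h_{I_k}Z_{I_k}}\lesssim\tau_mkn^{-2}\sqrt{\Delta_{I_k}}$. For a power of two $q<n$, the numbers $\Delta_{I_k}$ with $q\le k<\min\{2q,n\}$ sum to at most

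$$
\|\phi_{t_q}\|^2\le A\tau_m^{-4/3}(n/q)^{8/3}.
$$

By Cauchy–Schwarz, these blocks contribute $\lesssim\sigma Rq^{1/6}n^{-2/3}$. Summing over powers of two gives $\lesssim\sigma Rn^{-1/2}$.

Insert these bounds in (15). The resulting term $C\epsilon nX$ is absorbed because $\epsilon n\lesssim\delta$. ∎

Apply Lemma 4 with $y=x_m$, $j=m$ and $n=\lceil\tau_m^{1/3}\rceil$. Then $v_i=g_{i,m}$, $\|\bar v\|\le\sqrt A\,\tau_m^{-2/3}$ and $\sigma^2\le2A\tau_m^{-1/3}$. We obtain $|\mathbb E\langle g_{i,m},d_{i,m}\rangle|\lesssim\epsilon A$ for every $m$. By convexity, for every point $z$,

$$
\langle\phi_l,x_l-z\rangle\ge e_l-f(z)-C\epsilon A .
$$

Expand $\frac12\|x_{l+1}-z\|^2$, use $\frac12\bar a_l^2\|\phi_l\|^2\le\frac34\bar a_le_l$, and sum over $l<m$:

$$
\tfrac12\|x_m-z\|^2+\tfrac18S_m\le\tfrac12\|x_0-z\|^2+2bm\,f(z)+C\epsilon A\,bm. \tag{16}
$$

### 4) A Lyapunov function across rounds

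Define

$$
M_\tau(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2\tau}\Big\},\qquad K(x)=\max_{1\le\tau\le\Lambda}\tau^{1/3}M_\tau(x).
$$

By (8), $f(x)\le2f(z)+\|x-z\|^2$ for all $z$. Together with the choice $z=0$ in $M_\tau$, this gives

$$
\tfrac12f(x)\le K(x)\le\tfrac12\|x\|^2. \tag{17}
$$

Optimizing (16) over $z$ gives $S_m\lesssim bm\,(M_{bm}(x_0)+\epsilon A)$ when $bm\ge1$. Lemma 3 and (17) now yield $A\lesssim K(x_0)+\delta A$, so

$$
A\lesssim K(x_0). \tag{18}
$$

It remains to bound $K$ after aggregation. Fix $\tau\in[1,\Lambda]$, and let $y$ attain $M:=M_\tau(x_L)$. With $v_i=\nabla f_i(y)$, we have $x_L-y=\tau\bar v$ and $M=f(y)+\frac\tau2\|\bar v\|^2$. Take $m=L$, $j=0$ and $n=\lceil\tau^{1/3}\rceil$ in Lemma 4. Convexity gives

$$
e_L\ge f(y)+\tau\|\bar v\|^2-X\ge M-X .
$$

Since $\tau\|\bar v\|^2\le2M$ and $\sigma^2\le2M$, the lemma gives

$$
X\lesssim\epsilon A+\delta M+\delta\sqrt{MA\tau^{-1/3}}\lesssim\delta\big(M+A\tau^{-1/3}\big).
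$$

Hence $M\lesssim e_L+\delta A\tau^{-1/3}$. Multiply by $\tau^{1/3}$, maximize over $\tau$, and apply Lemma 3 at $m=L$:

$$
\Lambda^{2/3}K(x_L)\lesssim S_L+\delta\Lambda^{2/3}A. \tag{19}
$$

Let $V(x)=\frac12\|x\|^2+c_1\Lambda^{2/3}K(x)$ for a small absolute constant $c_1$. Combine (16) at $z=0$ and $m=L$ with (18) and (19), noting that $\epsilon\Lambda=\delta\Lambda^{2/3}$. For small $c_0$,

$$
V(x_L)\le\tfrac12\|x_0\|^2+C\delta\Lambda^{2/3}K(x_0)\le V(x_0)-\tfrac{c_1}2\Lambda^{2/3}K(x_0). \tag{20}
$$

By (17), $V(x)\lesssim\Lambda^{2/3}\|x\|^2$. Summing (20) over rounds proves the first claim. Under Assumption 2,

$$
\Lambda^{2/3}K(x)\ge\Lambda M_\Lambda(x)\ge\frac{\mu\Lambda}{2(1+\mu\Lambda)}\|x\|^2\ge\frac\nu4\|x\|^2 .
$$

Thus $\nu V\lesssim\Lambda^{2/3}K$, and (20) gives $V(x_L)\le(1-c\nu)V(x_0)$. This proves the second claim. ∎

## Appendix C. Proof of Theorem 2

We construct normalized losses $f_i$ and take $F_i=\beta f_i$. Client 3 makes the mean model oscillate. Clients 1 and 2 turn the oscillation into a separation, which keeps them pushing after the mean has passed the minimizer.

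### 1) The losses

Write $w=(y,z)$ and set

$$
G=\tfrac12\sqrt\Lambda,\qquad \gamma=\frac3G,\qquad \omega=\frac{80}{\epsilon\Lambda}.
$$

The hypothesis gives $\Lambda\ge10^9$ and $\omega\le0.32\Lambda^{-2/3}\le10^{-6}$.

Let $H$ be the Huber function with $H(0)=0$ and $H'=\operatorname{clip}_G$. Let $\chi$ be the odd function whose derivative equals $1$ on $[0,2G]$, decreases linearly to $0$ on $[2G,4G]$, and vanishes afterwards. Then $|\chi|\le3G$, $|\chi'|\le1$ and $|\chi''|\le1/(2G)$. Define

$$
U(w)=4\omega y^2-8\omega G\,\chi(y)\sin\omega z+\frac{z^2}{2\Lambda},
$$

$$
f_{1,2}(w)=\tfrac12H(\pm y+\gamma z)+\frac{\|w\|^2}{4\Lambda},\qquad f_3(w)=3U(w)-\frac{\|w\|^2}{2\Lambda}.
$$

The function $U$ is $C^1$, and it is $C^2$ away from four lines. There,

$$
4\omega\le U_{yy}\le12\omega,\qquad |U_{yz}|\le8G\omega^2,\qquad |U_{zz}-\Lambda^{-1}|\le6\Lambda\omega^3 .
$$

Using $16G\omega^2|pq|\le2\omega p^2+8\Lambda\omega^3q^2$, we get

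$$
\nabla^2U\succeq\operatorname{diag}\big(2\omega,\ \Lambda^{-1}-14\Lambda\omega^3\big)\succeq\frac1{2\Lambda}I .
$$

The trace of $\nabla^2U$ is below $\frac13$. Hence all three losses are $1$-smooth and $\frac1{2\Lambda}$-strongly convex. They are even, so each is minimized at $0$.

### 2) The intended mean trajectory

Let

$$
\Omega=\big\{(y,z):\ \Lambda/4\le z\le3\Lambda/4,\ \ |y-G\sin\omega z|\le G/4\big\}.
$$

Starting from any $x_0\in\Omega$, define $x_l=(y_l,z_l)$ by

$$
x_{l+1}=x_l-b\big(\nabla U(x_l)+(0,1)\big). \tag{21}
$$

Put $\zeta_l=1+z_l/\Lambda$, so that $\zeta_0\in[\frac54,\frac74]$. We claim that, for $l\le L$,

$$
|y_l-G\sin\omega z_l|\le G/4,\qquad |\zeta_l-(1-1/L)^l\zeta_0|\le1/20. \tag{22}
$$

Suppose (22) holds at $l$. Then $|y_l|\le5G/4$, so (21) reads

$$
y_{l+1}=y_l-8b\omega(y_l-G\sin\omega z_l),\qquad z_{l+1}=z_l-b(\zeta_l+\theta_l),
$$

where $|\theta_l|\le10G^2\omega^2\le1/20$. Thus $\zeta_{l+1}=(1-1/L)\zeta_l-\theta_l/L$, which propagates the second bound. Since $(1-1/L)^l\in[\frac13,1]$, we also have $0<z_l-z_{l+1}\le2b$. Therefore

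$$
|y_{l+1}-G\sin\omega z_{l+1}|\le(1-8b\omega)G/4+2b\omega G=G/4 .
$$

This proves (22). As $(1-1/L)^L\in[\frac13,\frac38]$, we get $\zeta_L\in[\frac14,\frac34]$, and hence $x_L\in-\Omega$.

Let $Y_l=\sum_{j<l}|y_{j+1}-y_j|$. The interval $[z_l,z_0]$ contains at least $\omega(z_0-z_l)/\pi-1$ extrema of $\sin\omega z$, spaced $\pi/\omega$ apart. Each lies within $2b\le1$ of some $z_j$ with $j\le l$. By (22), the corresponding $y_j$ have alternating signs and magnitude at least $G/2$. So $Y_l\ge G(\omega(z_0-z_l)/\pi-2)$. Since $\epsilon G\omega/\pi=20/(\pi G)\ge2\gamma$,

$$
\epsilon Y_l\ge2\gamma(z_0-z_l)-G/2. \tag{23}
$$

### 3) Realizing the trajectory

With $s_l=\operatorname{sign}(y_l-y_{l+1})$, choose

$$
a_{1,l}=b(1-\epsilon s_l),\qquad a_{2,l}=b(1+\epsilon s_l),\qquad a_{3,l}=b .
$$

We show by induction that the mean model follows (21). If it does so up to epoch $l$, then $w_{3,l}=x_l$ and

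$$
d_{1,l}=-d_{2,l}=\epsilon\sum_{j<l}s_j(x_j-x_{j+1}).
$$

The first coordinate of this vector is $\epsilon Y_l$. The second has magnitude at most $\epsilon(z_0-z_l)$. By (23) and $\gamma z_0\ge3G$, the argument of $H$ for each of clients 1 and 2 is at least

$$
-|y_l|+\epsilon Y_l+\gamma z_0-(1+\epsilon)\gamma(z_0-z_l)\ge-\tfrac54G-\tfrac12G+3G>G .
$$

Their Huber terms therefore contribute $\frac G6[(1,\gamma)+(-1,\gamma)]=(0,1)$ to $\phi_l$. The gradients of the terms in $\|w\|^2$ cancel, because $w_{1,l}+w_{2,l}=2w_{3,l}$. Hence $\phi_l=\nabla U(x_l)+(0,1)$, which completes the induction.

A round can thus send any point of $\Omega$ into $-\Omega$. Since the losses are even, it can also send any point of $-\Omega$ into $\Omega$. All points of these two sets have norm between $\Lambda/4$ and $\Lambda$, and the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Put $Q=b\sum_{l<L}\|\phi_l\|^2$ and $\rho'=\rho/\beta^2$. In the normalized variables, Proposition 2 gives

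$$
D_l\le D:=\epsilon^2b\,(Q+\Lambda\rho')\qquad(l\le L).
$$

Consider the average of the clients' tangent planes, evaluated at the mean model:

$$
\Psi_l=\mathbb E\big[f_i(w_{i,l})+\langle g_{i,l},x_l-w_{i,l}\rangle\big].
$$

We have $\Psi_0=f(x_0)$, and (8) gives $f(x_L)\le\Psi_L+D/2$. Apply the left inequality of (8) with $u=w_{i,l}$ and $v=w_{i,l+1}$, and average:

$$
\Psi_{l+1}\le\Psi_l-\bar a_l\langle\phi_{l+1},\phi_l\rangle-\tfrac12\|\phi_{l+1}-\phi_l\|^2-\mathbb E\langle g_{i,l+1}-g_{i,l},d_{i,l}\rangle .
$$

Since $b/2\le\bar a_l\le1$, Lemma 1 yields

$$
\Psi_{l+1}\le\Psi_l-\tfrac b4\|\phi_l\|^2+\sqrt{2b\Delta_lD_l}.
$$

Summation by parts gives $b\sum_{l<L}(l+1)\Delta_l\le Q$. Using $D_0=0$ and Cauchy–Schwarz,

$$
\sum_{l<L}\sqrt{2b\Delta_lD_l}\le\Big(2DQ\sum_{l=1}^{L-1}\frac1{l+1}\Big)^{1/2}\le\frac Q8+4D\ln L .
$$

By (7), it follows that

$$
f(x_L)\le f(x_0)-\frac Q8+\Big(4\ln L+\frac12\Big)D\le f(x_0)-\frac Q{16}+\frac{\Lambda\rho'}{16}. \tag{24}
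$$

We next bound $Q$ from below. Evaluating the tangent planes at $0$ gives $\Psi_L\le\langle\phi_L,x_L\rangle$. Lemma 1 gives $\|\phi_L\|^2\le Q/\Lambda$, and Assumption 2 gives $\|x_L\|^2\le2f(x_L)/\mu$. Thus

$$
f(x_L)\le\|\phi_L\|\|x_L\|+\frac D2\le\frac12f(x_L)+\frac Q{\mu\Lambda}+\frac D2 .
$$

Since $\epsilon^2b\le1/64$ and $\nu=\min\{1,\mu\Lambda\}$, we obtain $\nu f(x_L)\le3Q+\Lambda\rho'$. Substituting in (24),

$$
\Big(1+\frac\nu{48}\Big)f(x_L)\le f(x_0)+\frac{\Lambda\rho'}{12}.
$$

Iterate over rounds, multiply by $\beta$, and use $\beta\Lambda\rho'=\eta L\rho$. ∎
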